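# Dual Programs and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

Huard [1] proved a duality theorem, with a converse, for the dual program of Dorn [2] and Wolfe [3]. He assumes that the functions are convex and that the Hessian of the Lagrangian has an inverse. A change of variables preserves the two programs and the second hypothesis, but destroys the first. We ask whether every program that obeys the theorem is a convex program in disguise.

We consider smooth programs that satisfy Huard's second hypothesis and a growth condition. We require duality for all right-hand sides, whichever of the functions is taken as the objective. The answer depends on the number of inequality constraints.

- With one constraint, if both functions tend to infinity, a change of variables makes the program convex.
- With two constraints, the program is convex along the geodesics of an affine connection. However, there is such a program in two variables that is convex for no Riemannian metric, and hence in no system of coordinates.
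- With three or more constraints, even a connection may fail to exist. What remains equivalent to duality is strong convexity along the geodesics of a spray.

Duality without convexity has been studied under the name of invexity since Hanson [4] and Craven [5]. Martínez-Legaz [6] showed that several functions are invex with a common kernel exactly when every stationary point of every Lagrangian is a minimum. That kernel is chosen point by point and need not come from any geometry. Changes of variables [5] and geodesic convexity [7, 8] are the usual geometric sources of invexity.

For a single function the converse question is well understood. In particular, Boumal, Criscitiello and Rebjock [9] show that a smooth Polyak–Łojasiewicz function on a complete contractible manifold is geodesically convex for some metric. Our example with two constraints shows that duality gives no such conclusion for programs. A different kind of hidden convexity, a convex reformulation obtained from continuously varying optimizers of the Lagrangians, is studied in [10].

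## Notations

| | |
|---|---|
| $F=(f_0,\dots,f_m)$ | $C^\infty$ functions on $\mathbb R^n$ |
| $df,\ d^2f$ | the differential and the Hessian |
| $\Delta$ | the set of $v\in\mathbb R^{m+1}$ with $v\ge0$ and $\sum v_i=1$ |
| $L_v$ | the Lagrangian $\sum v_if_i$ |
| $P$ | the set of points where $dL_v=0$ for some $v\in\Delta$ |
| $\succ0,\ \succeq0$ | positive definite, positive semidefinite |

Inequalities between vectors hold componentwise.

A *spray* is a map $\Gamma(x,h)\in\mathbb R^n$, smooth for $h\neq0$, such that $\Gamma(x,th)=t^2\Gamma(x,h)$ for all real $t$. It is therefore $C^1$ everywhere. Its *geodesics* are the solutions of

$$x''+\Gamma(x,x')=0. \tag{1}$$

A spray that is quadratic in $h$ is a (torsion-free affine) *connection*, and we then also write $\Gamma(h,k)$ for the symmetric bilinear map. Every Riemannian metric has its Levi-Civita connection. Metrics are smooth, but need not be complete.

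The second derivative of $f_i$ along a geodesic with velocity $h$ is

$$H_i(h)=d^2f_i(h,h)-df_i\big(\Gamma(x,h)\big). \tag{2}$$

We call $F$ *convex* for $\Gamma$ if all $H_i(h)\ge0$, and *strongly convex* if all $H_i(h)>0$ for $h\ne0$.

## Dual programs

Choose an index $j$ and numbers $b_i$ for $i\neq j$.

*Problem I.* Minimize $f_j(x)$ subject to

$$f_i(x)\le b_i\qquad(i\ne j). \tag{3}$$

*Problem II.* Maximize $f_j(x)+\sum_{i\ne j}v_i\,(f_i(x)-b_i)$ subject to

$$df_j+\sum_{i\ne j}v_i\,df_i=0, \tag{4}$$

$$v_i\ge0. \tag{5}$$

We use three hypotheses.

**(A)** $\max_i f_i(x)\to+\infty$ as $|x|\to\infty$.

**(B)** For every $j$, the matrix $d^2f_j+\sum_{i\neq j} v_i\,d^2f_i$ has an inverse at every feasible point of Problem II.

**(C)** For every $j$ and $b$, no feasible value of Problem II exceeds a feasible value of Problem I.

Hypotheses (B) and (C) give both halves of Huard's theorem. By (C), a Kuhn–Tucker pair of Problem I solves both problems. By (B), equation (4) can be solved as $x=x(v)$ near a solution of Problem II. The objective then has partial derivatives $f_i(x(v))-b_i$, so that solution is a Kuhn–Tucker pair.

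We shall compare (B) and (C) with the pointwise condition

$$v\in\Delta,\quad dL_v(x)=0\quad\Longrightarrow\quad d^2L_v(x)\succ0. \tag{6}$$

## Convexity theorem

*Assume* (A).

1) *For every $m\ge0$, the following are equivalent:* (B) *and* (C) *hold;* (6) *holds; $F$ is strongly convex for some spray. For such a spray, any two points are joined by a geodesic.*

2) *Let $m=1$. If* (6) *holds and both $f_0$ and $f_1$ tend to $+\infty$, there is a $C^\infty$ diffeomorphism $\Psi$ of an open ball onto $\mathbb R^n$ such that $f_0\circ\Psi$ and $f_1\circ\Psi$ have positive definite Hessians.*

3) *Let $m=2$. If* (6) *holds, $F$ is strongly convex for some connection. The same is true for any $m$ if each cone $V_x=\{v\ge0:\sum v_i\,df_i(x)=0\}$ is generated by linearly independent vectors, for example if $dF$ has rank $m$ on $P$.*

4) *For $m=3$ and $n=2$ there are quartic polynomials, each tending to $+\infty$, that satisfy* (6) *and are not simultaneously convex for any connection.*

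5) *For $m=n=2$ there are functions, each tending to $+\infty$, with $dF$ of rank $2$ everywhere, that satisfy* (6) *and are not simultaneously convex for any Riemannian metric.*

We prove the first four statements now, and the fifth in a section of its own.

## Proof

**1)** Suppose (B) and (C) hold and $dL_v(x)=0$. Choose $j$ with $v_j>0$, and apply (C) with $b_i=f_i(y)$. We get $L_v(y)\ge L_v(x)$ for every $y$. Thus $d^2L_v(x)\succeq0$, and (B) gives (6).

Suppose next that (6) holds. For a point $x$ and a unit vector $h$, we seek $\gamma\in\mathbb R^n$ with

$$d^2f_i(h,h)-df_i(\gamma)>0\quad\text{for all } i.$$

If there were none, separation from the open orthant would give $v\in\Delta$ with $dL_v(x)=0$ and $d^2L_v(h,h)\le0$, contrary to (6). These inequalities are open, convex in $\gamma$, and even in $h$. A partition of unity therefore gives a smooth even choice $\gamma(x,h)$. Its homogeneous extension is a spray for which $F$ is strongly convex.

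Now take any such spray. We show that any two points are joined by a geodesic. For metrics, results of this kind go back to Gordon [11].

Let $S=\{\max_i f_i\le c\}$, which is compact by (A). By convexity, a geodesic with both ends in $S$ lies in $S$.

Every nonconstant geodesic eventually leaves $S$. Indeed, $|x''|\le C|x'|^2$ in $S$, so over Euclidean length $\ell$ the speed changes by a factor of at most $e^{C\ell}$. A maximal geodesic that stayed in $S$ would thus have infinite length. Parametrized by that length, $(x,x'/|x'|)$ is an orbit of a smooth vector field. Its limit set would be nonempty, compact and invariant. At a point of that set where $f_0$ is largest, $f_0$ would have a local maximum along a geodesic, which is impossible.

Let $\gamma_{x,h}$ be the geodesic with initial data $(x,h)$. Put $E(x,h)=(x,\gamma_{x,h}(1))$ on the open subset of $\mathbb R^{2n}$ where this is defined. We claim that $E$ is proper.

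Suppose $E(x_k,t_ku_k)\in S\times S$, with $t_k\ge0$, $|u_k|=1$ and $(x_k,u_k)\to(x,u)$. Choose $\tau>0$ with $\gamma_{x,u}(\tau)\notin S$. For large $k$ we also have $\gamma_{x_k,u_k}(\tau)\notin S$, so $t_k<\tau$. A subsequence of $(x_k,t_ku_k)$ therefore converges in the domain of $E$, proving the claim.

Hence $E$ has a degree. Let $x_0$ minimize $\max_i f_i$. The only preimage of $(x_0,x_0)$ is $(x_0,0)$, since every $f_i$ would be smaller at the midpoint of a nonconstant geodesic loop. As $\gamma_{x,h}(1)=x+h+O(|h|^2)$, the degree is $1$. Thus $E$ is onto.

Finally, suppose $dL_v(x)=0$. Then $d^2L_v(h,h)=\sum v_iH_i(h)>0$ for $h\neq 0$, which gives (B). Along a geodesic from $x$ to $y\neq x$, the function $L_v$ is strictly convex and has zero initial slope. Hence

$$L_v(y)>L_v(x). \tag{7}$$

This gives (C), and shows that $L_v$ has at most one stationary point.

**2)** We first find suitable coordinates near $P$. We then compress the rest of space into a thin shell.

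Put $u=f_1-f_0$. For $0\le t\le1$, the function $f_0+tu$ has exactly one stationary point $x(t)$. By (6), $x(t)$ is smooth and extends slightly beyond $[0,1]$.

If $du=0$ at some $x(t)$, then $df_0=df_1=0$ there. In this case $P$ is a single point, at which both Hessians are positive definite.

Otherwise

$$\frac{d}{dt}\,u(x(t))=-\nabla u^T\,[\,d^2(f_0+tu)\,]^{-1}\,\nabla u<0,$$

so $P$ is an embedded arc parametrized by $u$. Take tubular coordinates $(t,z)$ along it and replace $t$ by $u$. In the coordinates $(u,z)$, the set $P$ is a segment and $u$ is linear. Thus $d^2f_0=d^2f_1=d^2(f_0+tu)$. This form is positive definite at $x(t)$, since the Hessian at a stationary point does not depend on the coordinates.

In either case we have a chart near $P$ and a quadratic function $\rho$ of its coordinates, with $d^2\rho\succ0$, such that:

- $P$ lies in $U=\{\rho<0\}$;
- the ellipsoid $\{\rho\le1\}$ lies in the chart, and both Hessians are positive definite on it.

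Let $\Sigma=\{0\le\rho\le1\}$. At each point outside $P$, Gordan's theorem gives a direction in which both functions have positive derivative. At $y\in\Sigma$ we can make $\rho$ increase too. To see this, minimize $f_0+f_1$ on $\{F\le F(y)\}$. A minimizer $p$ has no common direction of descent, so $p\in P$. By strict convexity in the chart, $y-p$ is a suitable direction.

A partition of unity now gives a vector field $Y$ on $\mathbb R^n\setminus P$ with

$$Yf_0>0,\qquad Yf_1>0,\qquad\text{and}\quad Y\rho>0\ \text{ on }\Sigma .$$

After multiplication by a positive function, its flow $Y^s$ is complete.

Every backward orbit enters $U$. Otherwise it would stay in a compact set on which $Yf_0$ has a positive lower bound, and $f_0$ would tend to $-\infty$. An orbit crosses $\Sigma$ only once. Hence $(\theta,\sigma)\mapsto Y^\sigma\theta$ identifies $\partial U\times[0,\infty)$ with $\mathbb R^n\setminus U$.

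Let $\chi$ be a smooth nondecreasing function on $(-\infty,\rho_1)$, where $0<\rho_1<1$. Suppose it vanishes for $\rho\le0$ and tends to $+\infty$ at $\rho_1$. On the ellipsoid $\{\rho<\rho_1\}$ put

$$\Psi(y)=Y^{\chi(\rho(y))}y,$$

with $\Psi(y)=y$ on $U$. On each orbit, $\Psi$ replaces $\sigma$ by $\sigma+\chi(\rho)$. It is therefore a diffeomorphism onto $\mathbb R^n$.

It remains to choose $\chi$. The calculation resembles Fenchel's convexification of a quasiconvex function [12], but we rescale the variable instead of the values.

For $y\in\Sigma$ and $s\ge0$ write $\Phi(y,s)=f_i(Y^sy)$, so that $\Phi_s>0$. The Hessian of $f_i\circ\Psi$ in the direction $h$ is

$$\Phi_{yy}(h,h)+\chi'\big[2\Phi_{ys}(h)\,d\rho(h)+\Phi_s\,d^2\rho(h,h)\big]+\big(\chi'^2\Phi_{ss}+\chi''\Phi_s\big)\,d\rho(h)^2 .$$

Since $\Sigma$ is compact, there is a continuous $B(s)\ge1$ such that, for both values of $i$:

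- the square bracket is at least $|h|^2/B-B\,\Phi_s\,d\rho(h)^2$;
- $\Phi_{ss}\ge-B\,\Phi_s$;
- $\Phi_{yy}\succeq-BI$.

There is also $s_0>0$ such that $\Phi_{yy}\succ0$ for $s\le s_0$. It therefore suffices that

$$\chi''\ge B(\chi)\,(\chi'+\chi'^2),\qquad\text{and}\qquad \chi'>B(\chi)^2\ \text{ when }\chi\ge s_0. \tag{8}$$

Choose a smooth $\kappa>B^2$ with $\kappa'\ge2B\kappa$. For $\rho>0$ define $\chi$ by

$$\int_0^{\chi}\frac{ds}{\kappa(s)}=J(\rho),\qquad J(\rho)=\Lambda e^{-1/\rho}.$$

The integral converges at infinity. So for large $\Lambda$, the function $\chi$ becomes infinite at a value $\rho_1$ that is as small as we please. Moreover

$$\chi'=\kappa(\chi)\,J/\rho^2,\qquad \chi''\ge2B\chi'^2+(\rho^{-2}-2\rho^{-1})\,\chi'.$$

Where $\chi\le s_0$, the function $B$ is bounded, and (8) holds if $\rho_1$ is small. Where $\chi\ge s_0$, the function $J$ has a fixed positive lower bound. For small $\rho_1$ we then have $\chi'\ge\kappa>B^2\ge1$, and (8) holds again. An affine map turns the ellipsoid into a ball.

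**3)** By a partition of unity, it suffices to find at each point a symmetric bilinear $\Gamma$ with $d^2f_i-df_i\circ\Gamma\succ0$ for all $i$. This is the strict form of a local condition of Craven [5].

If there is none, separation gives matrices $Z_i\succeq0$, not all zero, with

$$\sum_i\frac{\partial f_i}{\partial x_k}\,Z_i=0\ \text{ for all }k,\qquad \sum_i\operatorname{tr}(Z_i\,d^2f_i)\le0. \tag{9}$$

For every $\xi$, the vector $(\xi^TZ_i\xi)_i$ then lies in $V_x$. Let $v^1,\dots,v^r\in\Delta$ be linearly independent generators of $V_x$. The coordinates of that vector in this basis are nonnegative quadratic forms $\xi^TC_k\xi$. Thus $Z_i=\sum_k v_i^kC_k$, with $C_k\succeq0$ not all zero. By (6),

$$\sum_i\operatorname{tr}(Z_i\,d^2f_i)=\sum_k\operatorname{tr}(C_k\,d^2L_{v^k})>0,$$

contrary to (9).

When $m=2$, the cone $V_x$ is either the whole orthant or a pointed cone of dimension at most two. It always has linearly independent generators.

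**4)** Write $x=(s,t)$ and $q=\frac38|x|^2+\frac14|x|^4$. Put

$$f_{0},f_1=4s+q\pm\tfrac12(s^2-t^2),\qquad f_{2},f_3=-4s+q\pm st .$$

For $v\in\Delta$, let $\alpha=v_0+v_1-v_2-v_3$. Then

$$L_v=4\alpha s+\tfrac12x^T\big(\tfrac34I+R\big)x+\tfrac14|x|^4,\qquad \|R\|^2\le\tfrac12(1+\alpha^2)\le1 .$$

Hence $d^2L_v\succ0$ if $|\alpha|\le\frac13$ or $|x|>\frac12$. In the remaining case $|dL_v|\ge\frac43-\frac78-\frac18>0$. So (6) holds.

Suppose $F$ is convex for a connection. Let $N$ be the quadratic form $4\,ds\circ\Gamma$ at the origin. There, for $i=0,1$, we have $d^2f_i\succeq N$. These two Hessians take the value $-\frac14$ on the two coordinate unit vectors respectively, so $\operatorname{tr}N\le-\frac12$.

For $i=2,3$ we have $d^2f_i\succeq-N$. These Hessians take the value $-\frac14$ on the two diagonal unit vectors respectively, so $\operatorname{tr}N\ge\frac12$. This is a contradiction. ∎

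## The case where no metric exists

We now prove statement 5. The values of $F$ will lie near the boundary of a polyhedron. Convexity will force any metric to be Euclidean on certain faces, and will force certain lengths in adjacent faces to agree. The parallelogram law then gives a contradiction.

**a) The polyhedron.** Put $\delta=1/10$. Let $\mathcal C\subset\mathbb R^3$ be defined by the following ten inequalities, in which $\{i,j,k\}=\{0,1,2\}$:

$$\begin{aligned}
Q&:& y_0+y_1+y_2&\ge6,\\
T_i&:& y_i+\delta(y_j+y_k)&\ge\delta\,(6-2\delta+2\delta^2),\\
W_{ij}&:& y_i+\delta^2y_j&\ge0 .
\end{aligned}$$

We use the same letters for the faces. We write $T=T_0$, and call the six $W_{ij}$ the *walls*.

Normalize each inequality as $v\cdot y\ge\beta_v$ with $v\in\Delta$. On the plane $\Pi=\{x_0+x_1+x_2=0\}$ put

$$\ell_v(x)=\beta_v-v\cdot x,\qquad g=\max_v\ell_v .$$

Then $g\ge\ell_Q=2$, and $x\mapsto x+g(x)(1,1,1)$ parametrizes $\partial\mathcal C$. We identify the faces, and vectors tangent to them, with their orthogonal projections on $\Pi$.

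Put $r=(0,1,-1)$, $e=(-2,1,1)$ and $e'=(-2\delta,1,1)$. The pair $r,e$ is tangent to $Q$, and the pair $r,e'$ is tangent to $T$. Let

$$a_\pm=\pm\Big(1-\frac{\delta^2}2\Big)r+\frac{\delta^2}2\,e,\qquad a'_\pm=\pm\Big(1-\frac\delta2\Big)r+\frac\delta2\,e'. \tag{10}$$

Where $y_1,y_2\ge1$ and $y_0\ge-1$, only $Q$, $T$, $W_{01}$ and $W_{02}$ can be active. We need three facts.

(i) For $1\le t\le\frac52$, the points of $W_{01}$ with $y_1=t$ form the half-line

$$y=(-\delta^2t,\ t,\ y_2),\qquad y_2\ge\max\big\{6-(1-\delta^2)t,\ \ 6-2\delta+2\delta^2-(1-\delta)t\big\}.$$

Its endpoint $c(t)$ is its only point on another face. For $t\le2$, the point $c(t)$ lies in $Q$ and has velocity $a_+$. For $t\ge2$, it lies in $T$ and has velocity $a'_+$. The same holds for $W_{02}$, with $a_-$ and $a'_-$.

(ii) At $(-2\delta^2,\,3+\delta^2,\,3+\delta^2)$ exactly $Q$ and $T$ are active. Let $p$ be the projection of this point. A short segment $I=\{p+se:|s|\le s_0\}$ lies in the interior of $Q$ for $s<0$, and in the interior of $T$ for $s>0$.

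(iii) On all of $W_{01}$ we have $x_2\ge1$. Indeed, there $y_0\le0\le y_1\le y_2$, so $y_2\ge3$ and $x_2=y_2-\frac13\sum y_i\ge y_2/3$.

**b) The program.** Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\eta>0$ and each wall $w$, put

$$\psi_w=\prod_{v\ne w}\omega\Big(\frac{\ell_w-\ell_v}{\sqrt\eta}\Big).$$

The support of $\psi_w$ lies in the interior of that wall. On $\Pi\cong\mathbb R^2$ define

$$G=\eta\log\sum_v \exp(\ell_v/\eta)+\eta|x|^2+\sum_{\text{walls }w}\psi_w,\qquad f_i=x_i+G. \tag{11}$$

Each $f_i$ tends to $+\infty$, and $dF$ has rank $2$. Let $\pi_v$ be the probability weights proportional to $\exp(\ell_v/\eta)$.

Outside the supports of the $\psi_w$ we have

$$d^2f_i(h,h)=d^2G(h,h)=\eta^{-1}\operatorname{Var}_\pi(v\cdot h)+2\eta|h|^2, \tag{12}$$

which is positive definite.

On the support of $\psi_w$ for $w=W_{01}$, consider the direction $k=(-1,-1,2)/3$. Since $d\ell_v(k)=\frac13-v_2$, we have $d\psi_w(k)\ge0$. Using (iii), for small $\eta$ we get

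$$df_i(k)\ge2\eta x_2-\sum_v\pi_vv_2\ge2\eta-9\exp(-1/\sqrt\eta)>0\qquad(i=0,1,2).$$

No Lagrangian is stationary there. The other walls are symmetric, so (6) holds.

We claim that for all sufficiently small $\eta$, no metric makes $F$ convex. Suppose instead that such metrics $M=M_\eta$ exist along a sequence $\eta\to0$. We pass to subsequences freely, and constants $C$ are independent of $\eta$.

**c) Geodesics.** *Any two points are joined by a geodesic whose $M$-length is at most that of the straight segment between them* (compare [11]).

Let $b$ exceed the maximum of $f_0$ on the segment. Choose a smooth $\vartheta$ that vanishes up to $b$, has $\vartheta'>0$ beyond $b$, and grows fast enough to make $\exp(2\vartheta(f_0))M$ complete. Take a minimizing geodesic of this metric.

At an interior maximum of $f_0$ above $b$, the second derivative of $f_0$ along it would be

$$H_0(h)+\vartheta'\,|df_0|_M^2\,|h|_M^2 .$$

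This is positive, because by (7) the only stationary point of $f_0$ is its minimum. So the curve stays in $\{f_0\le b\}$ and is the required geodesic of $M$.

**d) The metric on $Q$ and $T$.** Work on a compact set disjoint from the closed walls. There the vector

$$\lambda=\sum_v\pi_v\,v-2\eta x$$

satisfies $\sum\lambda_i=1$ and $\sum\lambda_i\,df_i=0$. For small $\eta$, its components are at least $\delta/2$. By (2), $\sum\lambda_iH_i=d^2G$, and therefore

$$0\preceq H_i\preceq C\,d^2G .$$

The connection takes its values in $\Pi$, and its components satisfy $\Gamma_j-\Gamma_i=H_i-H_j$. Also $\partial_hM(k,k)=2M(\Gamma(h,k),k)$ for constant vectors $h,k$. The Cauchy–Schwarz inequality for the forms $H_i$ now gives

$$|\partial_hM(k,k)|\le C\,\|M\|\,|k|\,\sqrt{d^2G(h,h)\;d^2G(k,k)} . \tag{13}$$

Normalize $\|M\|=1$ at the origin, which is interior to $Q$. By (12), $d^2G\to0$ locally uniformly in the interiors of $Q$ and $T$. By (13) and Gronwall's inequality, we may assume that $M$ converges locally uniformly in the interior of $Q$ to a nonzero constant semidefinite form $|\cdot|_Q^2$.

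The construction is symmetric in the three indices. We may thus suppose that $r$ is the longest, for this form, of the vectors $(0,1,-1)$, $(-1,1,0)$ and $(-1,0,1)$. The last two have sum $e$. After rescaling,

$$|r|_Q=1,\qquad |e|_Q\le2. \tag{14}$$

Now follow the segment $I$. The integral of $d^2G(e,e)$ over $I$ is bounded, because $dG$ is bounded there. Also $d^2G(r,r)\to0$ uniformly on $I$, because the normals of $Q$ and $T$ are both orthogonal to $r$. Thus $\int_I\|d^2G\|$ is bounded, and by (13) so is $M$ on $I$.

Applying (13) with $h=e$ and $k=r$, we see that the change in $M(r,r)$ along $I$ tends to zero. So we may assume that $M$ converges locally uniformly in the interior of $T$ to a constant semidefinite form $|\cdot|_T^2$ with

$$|r|_T=1. \tag{15}$$

**e) Lengths along the walls.** We claim that

$$|a_\pm|_Q=|a'_\pm|_T. \tag{16}$$

Choose interior points $z_\eta$ of $Q$ tending to $c(1)$, and $z'_\eta$ of $T$ tending to $c(\frac52)$. Let them converge so slowly that, at these points, $M$ tends to the limiting form of the face and $\lambda$ tends to its normal.

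Join them by a geodesic $\gamma:[1,\frac52]\to\Pi$ and put $y(t)=F(\gamma(t))$. The components of $y$ are convex, and its endpoints tend to $c(1)$ and $c(\frac52)$. In particular $y$ is bounded above. Since $G\ge2$, the curves $\gamma$ stay in a bounded set.

Let $w=W_{01}$. We have

$$y_0(t)\le-\delta^2t+o(1),\qquad y_1(t)\le t+o(1),\qquad y_0+\delta^2y_1=(1+\delta^2)(G-\ell_w)\ge0 .$$

Hence $y_1(t)\to t$, and $G-\ell_w\to0$ along $\gamma$. Since $G\ge g+\psi_w$, the quantities $G-g$, $g-\ell_w$ and $\psi_w$ all tend to zero along $\gamma$.

When $\psi_w<1$, some other $\ell_v$ exceeds $\ell_w-2\sqrt\eta$. Every limit point of $y(t)$ therefore lies both on $W_{01}$ and on another face. By (i),

$$y(t)\to c(t).$$

Convexity gives $y'(1)\le y(2)-y(1)$, and the right side tends to $a_+$. On the other hand, $\lambda(z_\eta)\cdot y'(1)=0$. The limit of $\lambda(z_\eta)$ is strictly positive and orthogonal to $a_+$. It follows that $y'(1)\to a_+$.

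In the same way, the inequality $y'(\frac52)\ge2\big(y(\frac52)-y(2)\big)$ gives $y'(\frac52)\to a'_+$.

The velocity $\gamma'$ is the projection of $y'$ on $\Pi$, and a geodesic has constant speed. This proves (16) for the plus sign. The wall $W_{02}$ gives the minus sign.

**f) The contradiction.** Square the two equations (16), and use (10), (14) and (15). Their sum gives

$$\frac{\delta^2}{4}\,|e'|_T^2\ge\Big(1-\frac{\delta^2}2\Big)^2-\Big(1-\frac\delta2\Big)^2,\qquad\text{so}\qquad |e'|_T^2\ge\frac4\delta-5=35 .$$

Their difference gives

$$|\langle r,e'\rangle_T|=\delta\,\frac{1-\delta^2/2}{1-\delta/2}\,|\langle r,e\rangle_Q|\le1 .$$

Thus $|\cdot|_T$ is definite, and the distance from $e'$ to the line $\mathbb Rr$ is at least $\sqrt{34}$.

Let $\phi=f_1+f_2$. In the interior of $T$, the differential $d\phi$ tends to the linear form $\xi$ with $\xi(r)=0$ and $\xi(e')=2$. Its dual norm therefore satisfies

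$$|\xi|_T\le\frac2{\sqrt{34}}<1. \tag{17}$$

Now fix $0<s\le s_0$, and join $p+se$ to $p-s_0e$ by the geodesic of step c). Since $M$ is bounded on $I$, its length is at most $2s_0+s|e|_T+o(1)$. The function $\phi$ is convex along it and decreases by at least $2s_0-o(1)$. The initial slope of $\phi$ is at least as steep as its average slope, so

$$|\xi|_T\ge\frac{2s_0}{2s_0+s\,|e|_T}.$$

Letting $s\to0$ contradicts (17). ∎

## The modified theorem

These obstructions depend on the sign condition (5). For equality constraints that condition disappears, and the corresponding hypothesis leads back to Dorn's case of linear constraints, for every $m$.

*Suppose that $a=(f_1,\dots,f_m)$ has rank $m$ everywhere. Suppose that, for every $v\in\mathbb R^m$, the function $f_0+v\cdot a$ tends to $+\infty$ and has a positive definite Hessian at its stationary points. Then there is a diffeomorphism $x\mapsto(u,z)$ of $\mathbb R^n$ onto $D\times\mathbb R^{n-m}$, with $D$ open and convex, such that*

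$$a=u,\qquad f_0=\varphi(u)+|z|^2,\qquad d^2\varphi\succ0 .$$

The proof is the global Morse lemma with parameters (compare [9]). By statement 1 with no constraints, $f_0+v\cdot a$ has a single stationary point $x(v)$. Its minimum value has gradient $a(x(v))$ and a negative definite Hessian. So $v\mapsto u=a(x(v))$ is a diffeomorphism onto an open set $D$, which is convex by [13, Theorem 26.5]. The function $\varphi(u)=f_0(x(v))$ has gradient $-v$, and hence $d^2\varphi\succ0$.

On each nonempty fibre of $a$, the function $f_0$ attains its minimum, and every stationary point is some $x(v)$. Thus $a(\mathbb R^n)=D$. On each fibre, $h=f_0-\varphi\circ a$ is proper and has one stationary point, a nondegenerate zero minimum.

These minima form a section over the contractible set $D$. Near it we can therefore take coordinates $(u,z)$ with $h=z^TA(u,z)z$ and $A\succ0$. Replacing $z$ by $A^{1/2}z$ gives $h=|z|^2$.

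Choose a vector field $X$ tangent to the fibres, with $Xh=2h$, that equals $z\cdot\partial_z$ near the section. It is complete, and each backward orbit tends to the section. The map $(u,z)\mapsto X^s(u,\exp(-s)z)$ does not depend on $s$ when $s$ is large. It extends these coordinates to all of $D\times\mathbb R^{n-m}$, with $h=|z|^2$. ∎

## Remarks

Removing the terms $\psi_w$ from (11) gives an ordinary convex program, and changes neither the feasible set nor the objective of Problem II. Thus the dual program alone does not determine whether the primal program is convex in disguise.

With two constraints, metrics already give more than changes of variables. Let $c_0,c_1,c_2$ be points of the hyperbolic plane at mutual distance $2R$. The functions $f_i=\sqrt{1+\operatorname{dist}(\cdot,c_i)^2}$ are strongly convex for the hyperbolic metric. Suppose they were convex in coordinates ranging over a convex set, and let $m_{ij}$ be the coordinate midpoint of $c_i$ and $c_j$.

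At $m_{ij}$, both $f_i$ and $f_j$ are at most $R+1$. By Gromov's four-point inequality, the third function is at most $R+O(1)$ there. At the point

$$\tfrac12(m_{01}+m_{02})=\tfrac12(c_0+m_{12})$$

we would then have $f_1\le R+O(1)$ and $f_0\le R/2+O(1)$. For large $R$ this contradicts $f_0+f_1\ge2R$. Hence convex coordinates, metrics, connections and sprays define four strictly increasing classes of programs.

The example in statement 5 is planar, and we have not shown that its obstruction survives the addition of further variables. Nor have we allowed the $f_i$ to be replaced by increasing functions of themselves. That operation preserves the family of Problems I, but changes Problem II.
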